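# Accelerated ADMM based on Constraint-wise Restarts: Quadratic Programming with Logarithmically Many Factorisations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The alternating direction method of multipliers (ADMM) solves a quadratic program (QP) with one matrix factorisation, but may need many iterations. Interior-point methods need $O(\sqrt m\log(1/\varepsilon))$ iterations for $m$ inequality constraints, but their matrix changes at each of them. This paper derives a variant of ADMM in which individual constraints are restarted with a rescaled penalty. From a well-centred strictly feasible primal-dual point, available in closed form for box constraints, it reduces the duality gap of a convex QP by a factor $\varepsilon$ using only $O(\log(1/\varepsilon))$ factorisations and $O(\sqrt m\log(1/\varepsilon))$ solves with the stored factors. The other work per solve is linear, apart from products with the constraint matrix. With one factorisation, arbitrary initial penalties and no interior point, the method attains $O(1/k^2)$ objective error and constraint violation over a horizon $k$ fixed in advance, with constants depending on the $\ell_1$ norm of a solution. Strong convexity is not needed. The results assume exact arithmetic, a solvable problem and a nonsingular ADMM matrix.

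## I. INTRODUCTION

ADMM [1] is widely used for problems of the form

$$\text{minimize}\quad f(x)=\tfrac12x'Px+p'x\qquad\text{subject to}\quad Ax\ge b, \t{}\tag{1}$$

where $P\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$. Linear programs (LPs) are the case $P=0$. Given a vector $c>0$ of penalties, each iteration solves a linear system with the matrix

$$K(c)=P+A'\operatorname{diag}(c)A .$$

A *factorisation* will mean any preprocessing of one matrix $K(c)$, and a *solve* will mean one subsequent application of its inverse to a vector. Solves are usually much cheaper than factorisations, which is a main reason for using ADMM.

Its drawback is slow convergence. Pejcic and Jones [2], building on the accelerated Douglas-Rachford (DR) splitting of [3], obtained an $O(1/k^2)$ rate by extrapolation. Their method requires a strongly convex quadratic term and a small penalty. They observed that a heuristic extension to larger penalties can diverge on box-constrained QPs, and suggested restarting as a remedy. The related method of [4] requires two strongly convex terms. Per-constraint penalty updates are studied in [5], [6], with rates that apply after the active set is identified. ADMM is combined with a barrier in [7], with an iteration bound polynomial in $1/\varepsilon$.

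Interior-point methods halve the duality gap in $O(\sqrt m)$ iterations, regardless of conditioning [8], [9]. Each iteration involves a new matrix $K(c)$. Karmarkar's partial updating [10], [9] replaces the $O(\sqrt m)$ factorisations per halving by $O(m)$ rank-one updates. Fewer iterations suffice for tall LPs [11] and for M-matrices [12], still with changing matrices. The fastest algorithms for dense LPs [13], [14] and for LPs with small separators [15] use randomisation and explicit access to the matrices involved.

This paper shows that halving the gap takes **one factorisation and $O(\sqrt m)$ solves**, with the linear solver treated as a black box. More generally, from a well-centred start, $s$ factorisations and $O(s\sqrt m\,\varepsilon^{-1/(2s)})$ solves reduce the gap by a factor $\varepsilon$ (Proposition 3). The method is deterministic, and I know of no earlier method with these bounds. They follow from an $O(1/k^2)$ rate for a single factorisation which needs neither strong convexity nor a bound on the penalties (Proposition 2).

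The acceleration comes from restarts of single constraints, and the extrapolation of [2] is not used. Several ingredients are borrowed: the barrier form of ADMM is that of [7], and the centring correction and threshold-triggered rescaling come from [9], [10]. The possibility of faster rates for $\ell_1$-bounded solutions under Euclidean regularity was raised in [16]. Charging unsuccessful steps to low-rank corrections of a matrix model appears in [17]. The new element is a potential function showing that $O(1)$ penalty changes per iteration suffice on average, within the overall iteration bound.

Section II collects the tools. Section III derives the method and its complexity. Section IV treats box constraints and the sharpness of the rate, and Section V concludes.

## II. THEORETICAL TOOLS

Products, quotients, roots and inequalities of vectors are componentwise, and $y_-=\max\{-y,0\}$. The norm $\|\cdot\|$ is Euclidean. Operations are counted in exact real arithmetic with square roots. The following holds throughout.

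**Assumption 1.** *Problem (1) has an optimal solution, and $P+A'A$ is positive definite.*

In particular, $K(c)$ is positive definite for every $c>0$.

### A. Stationary triples and DR splitting

A *triple* is an element of the affine set

$$\mathcal S=\{(x,z,\lambda)\mid z=Ax-b,\ \ Px+p=A'\lambda\}.$$

By the optimality conditions, there is an optimal triple $(x^*,z^*,\lambda^*)$, meaning one with $z^*,\lambda^*\ge0$ and $\langle z^*,\lambda^*\rangle=0$. Write $f^*=f(x^*)$. Any two triples satisfy

$$\langle z-\tilde z,\lambda-\tilde\lambda\rangle=(x-\tilde x)'P(x-\tilde x)\ge0 .$$

Hence the *gap* $\langle z,\lambda\rangle$ is a convex function on $\mathcal S$, and

$$\langle z,\lambda\rangle\ge\langle z,\lambda^*\rangle+\langle z^*,\lambda\rangle .\tag{2}$$

The gradient inequalities for $f$ at $x^*$ and at $x$ give

$$\langle z,\lambda^*\rangle\le f(x)-f^*\le\langle z,\lambda\rangle-\langle z^*,\lambda\rangle .\tag{3}$$

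Let $r=\sqrt c$. For each $y\in\mathbb R^m$, exactly one triple satisfies $rz+\lambda/r=y$. It is computed from

$$K(c)x=A'(ry+cb)-p,\qquad z=Ax-b,\qquad \lambda=ry-cz.\tag{4}$$

Relaxed ADMM for (1) with a logarithmic barrier of weight $\mu\ge0$, written as DR splitting [18], takes the form

$$\zeta=\tfrac12\big(v+\sqrt{v^2+4\mu}\big),\qquad rz+\lambda/r=2\zeta-v,\qquad v\leftarrow v+\rho(rz-\zeta).\tag{5}$$

Classical ADMM is the case $\mu=0$, $\rho=1$, for which $v^*=rz^*-\lambda^*/r$ is a fixed point.

### B. Changing a few penalties

The next statement is a standard use of the Woodbury identity.

**Proposition 1.** *Let $K(c^0)$ be factorised. Suppose that the penalty vector is changed from $c^0$ one entry at a time, at most $N$ times, and stays positive. Then each change costs at most one solve with $K(c^0)$, and each system with the current matrix $K(c)$ costs at most two. Either task also takes $O(1)$ products with $A$ and $A'$ and $O(m+n+\min\{m,N\}^2)$ other operations.*

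*Proof:* Let $J$ be the set of changed indices and $A_J$ the corresponding rows of $A$. Put $K_0=K(c^0)$, $E=\operatorname{diag}(c_J-c^0_J)$ and $H=A_JK_0^{-1}A_J'$. Then $\det(I+EH)=\det K(c)/\det K_0>0$, and

$$K(c)^{-1}=K_0^{-1}-K_0^{-1}A_J'(I+EH)^{-1}EA_JK_0^{-1}.$$

If $H$ and $(I+EH)^{-1}$ are stored, this formula is applied with two solves.

A new index is first added to $J$ with a zero entry in $E$. One solve gives the new row and column of $H$. The enlarged $I+EH$ is block triangular, so its inverse is obtained in $O(|J|^2)$ operations. Changing one entry of $E$ changes one row of $I+EH$, and the Sherman-Morrison formula updates the inverse in $O(|J|^2)$ operations. □

## III. ACCELERATED ADMM

The method replaces the variable $v$ of (5) by two vectors $u\approx v$ and $w\approx-v$. Its parameters are the initial penalties $c^0>0$, a scale $\omega>0$, a barrier weight $\mu\in[0,\omega^2/m]$ and a horizon $T\ge1$. Starting from $u=w=0$, $c=c^0$ and $\tau=0$, the following steps are repeated while $\tau<T$, with $r=\sqrt c$.

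*Step 1 (separable update).* Compute

$$t=\tfrac12\max\Big\{0,\sqrt{(u_--w_-)^2+4\mu}-u_--w_-\Big\},$$

$$\zeta=w_-+t,\qquad \xi=u_-+t,\qquad e=\frac{\omega^2-(\omega+u)(\omega+w)}{\omega}.\tag{6}$$

*Step 2 (quadratic update).* For $\rho>0$, let $(x,z,\lambda)$ be the triple with

$$rz+\lambda/r=\zeta+\xi+e/\rho ,\tag{7}$$

and put

$$\Delta u=\rho(rz-\zeta),\qquad \Delta w=\rho(\lambda/r-\xi),\qquad d=\tfrac12(\Delta u-\Delta w).\tag{8}$$

Select the largest $\rho\in(0,1]$ for which $\|d\|\le\omega/10$. Set $u\leftarrow u+\Delta u$, $w\leftarrow w+\Delta w$ and $\tau\leftarrow\tau+\rho$.

*Step 3 (restarts).* For every $j$ with $\min\{u_j,w_j\}<-\omega/10$, set simultaneously

$$c_j\leftarrow c_j\frac{\omega+w_j}{\omega+u_j},\qquad u_j,\,w_j\leftarrow\sqrt{(\omega+u_j)(\omega+w_j)}-\omega .\tag{9}$$

Each application of (9) counts as one *restart*. With $k$ indexing the iterations, the output is the triple

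$$(\bar x,\bar z,\bar\lambda)=\frac1\tau\sum_k\rho_k(x_k,z_k,\lambda_k).$$

If $e$ is replaced by zero and Step 3 is omitted, then $u=-w$ and the recursion reduces to (5). The correction $e$ keeps $(\omega+u)(\omega+w)$ close to $\omega^2$, as the first lemma shows.

**Lemma 1.** *The method is well defined, and Step 2 requires two linear systems with the matrix $K(c)$. At the start of every iteration,*

$$u,w\ge-\omega/10,\qquad \|e\|\le\omega/20.\tag{10}$$

*The vectors $\omega+u$ and $\omega+w$ are always positive, and a restart leaves $u_j=w_j\ge-0.026\,\omega$.*

*Proof:* By scaling, take $\omega=1$. Condition (10) holds initially. Assume that it holds at the start of an iteration.

Let $(x^a,z^a,\lambda^a)$ solve (4) with $y=\zeta+\xi$. Let $(x^h,z^h,\lambda^h)$ solve (4) with $y=e$ and with $p,b$ replaced by zero. The triple in (7) is the first of these plus $1/\rho$ times the second, so

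$$d=\rho(rz^a-\zeta)+\tfrac12(rz^h-\lambda^h/r).$$

Since $\langle z^h,\lambda^h\rangle=(x^h)'Px^h\ge0$,

$$\|rz^h-\lambda^h/r\|\le\|rz^h+\lambda^h/r\|=\|e\| .$$

Thus $d$ is affine in $\rho$ and has norm at most $1/40$ at $\rho=0$. The required $\rho>0$ exists and is found from a scalar quadratic equation. If $\rho<1$, then $\|d\|=1/10$.

By (7) and (8),

$$\Delta u=e/2+d,\qquad\Delta w=e/2-d.\tag{11}$$

The updated vectors $u^+,w^+$ are therefore at least $-1/10-1/40-1/10>-1$, and (9) is well defined.

From $(1+u)(1+w)=1-e$ and (10) it follows that $u,w\le1/6$. Hence $|u+w|/2\le1/6$ and $|w-u|\le4/15$. Expanding with (11), the new value $e^+=1-(1+u^+)(1+w^+)$ equals

$$e^+=-\tfrac12(u+w)e-(w-u)d-\tfrac14e^2+d^2 .$$

Consequently,

$$\|e^+\|\le\frac1{120}+\frac4{150}+\frac1{1600}+\frac1{100}<\frac1{20}.$$

A restart preserves $(1+u_j)(1+w_j)$, and hence $e^+$. It leaves $u_j=w_j\ge\sqrt{19/20}-1>-0.026$. So (10) holds again after Step 3. □

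An iteration is called *short* if $\rho<1/2$. The next lemma is the key estimate: every short iteration and every restart lowers the accumulated gap by a fixed amount.

**Lemma 2.** *At the end of any iteration, let $N_s$ and $N_r$ be the numbers of short iterations and restarts so far. Then*

$$\sum_k\rho_k\langle z_k,\lambda_k\rangle+\frac{\omega^2}{250}(N_s+N_r)\le3\omega^2\tau .\tag{12}$$

*Proof:* Again take $\omega=1$, so that $m\mu\le1$. Define

$$W=\tfrac12\|u_-\|^2+\tfrac12\|w_-\|^2 ,$$

and let $W^+$ be its value after Step 2. By (8), (6) and (11),

$$\begin{aligned}\rho\langle z,\lambda\rangle&=\rho\langle\zeta,\xi\rangle+\langle\zeta,\Delta w\rangle+\langle\xi,\Delta u\rangle+\tfrac1\rho\langle\Delta u,\Delta w\rangle\\&=\rho\langle\zeta,\xi\rangle+\langle w_-,\Delta w\rangle+\langle u_-,\Delta u\rangle+\langle t,e\rangle+\tfrac1\rho\big(\tfrac14\|e\|^2-\|d\|^2\big).\end{aligned}$$

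The function $\frac12\|y_-\|^2$ has the 1-Lipschitz gradient $-y_-$. Together with (11), this gives

$$W^+-W\le-\langle w_-,\Delta w\rangle-\langle u_-,\Delta u\rangle+\tfrac14\|e\|^2+\|d\|^2 .$$

The definition of $t$ implies

$$0\le t\le\sqrt\mu,\qquad \zeta\xi=\max\{\mu,\,u_-w_-\}.\tag{13}$$

If $u_j$ and $w_j$ are both negative, then $e_j=|u_j|+|w_j|-|u_jw_j|\ge\max\{|u_j|,|w_j|\}$. Hence $u_-w_-\le e^2$, and

$$\langle\zeta,\xi\rangle\le1+\tfrac1{400},\qquad \langle t,e\rangle\le\|e\|\le\rho+\frac{\|e\|^2}{4\rho}.$$

Adding these relations yields

$$\rho\langle z,\lambda\rangle+W^+-W\le\big(2+\tfrac1{400}\big)\rho+Q,$$

where

$$Q=\tfrac1\rho\big(\tfrac12\|e\|^2-\|d\|^2\big)+\tfrac14\|e\|^2+\|d\|^2 .$$

If $1/2\le\rho\le1$, then $Q\le\frac54\|e\|^2\le1/320\le\rho/160$. If $\rho<1/2$, then $\|d\|^2=1/100>\frac12\|e\|^2$, and so

$$Q\le\tfrac54\|e\|^2-\|d\|^2\le\tfrac1{320}-\tfrac1{100}<-\tfrac1{250}.$$

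Therefore $\rho\langle z,\lambda\rangle+W^+-W$ is at most $3\rho$ in every iteration, and at most $3\rho-1/250$ in a short one.

A restarted index contributes more than $1/200$ to $W$ before (9), and at most $0.026^2$ afterwards. Each restart thus lowers $W$ by more than $1/250$. Since $W$ starts at zero and stays nonnegative, summation proves (12). □

The averages remain nearly feasible, however far the penalties have moved. Write $r^0=\sqrt{c^0}$.

**Lemma 3.** *At the end of any iteration, the vectors*

$$\hat z=\bar z+\frac{\omega}{\tau r^0},\qquad \hat\lambda=\bar\lambda+\frac{\omega r^0}{\tau}$$

*are positive and satisfy $\hat z\hat\lambda\ge\mu$.*

*Proof:* Consider the positive vectors $(\omega+u)/r$ and $r(\omega+w)$. They start at $\omega/r^0$ and $\omega r^0$, and (9) changes neither of them. Step 2 adds $\rho(z-\zeta/r)$ to the first and $\rho(\lambda-r\xi)$ to the second. Their positivity gives

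$$\tau\hat z>\sum_k\rho_k\zeta_k/r_k\ge0,\qquad \tau\hat\lambda>\sum_k\rho_kr_k\xi_k\ge0 .$$

By the Cauchy-Schwarz inequality in each component and (13),

$$\tau^2\hat z\hat\lambda\ge\Big(\sum_k\rho_k\sqrt{\zeta_k\xi_k}\Big)^2\ge\tau^2\mu .\qquad\square$$

Near feasibility bounds the accumulated gap from below, which by Lemma 2 limits the number of restarts.

**Proposition 2.** *Let $c^0>0$ be arbitrary. For any optimal triple, put*

$$D=\|r^0z^*\|_1+\|\lambda^*/r^0\|_1 .$$

*Let $R>0$ and $T\ge1$, and run the method with $\omega=R/T$ and any $\mu\in[0,\omega^2/m]$. It terminates, and the total number $N$ of iterations and restarts satisfies*

$$N\le752(T+1)+250\,TD/R.\tag{14}$$

*The output satisfies $P\bar x+p=A'\bar\lambda$ and*

$$r^0(A\bar x-b)\ge-\frac R{T^2},\qquad \frac{\bar\lambda}{r^0}\ge-\frac R{T^2},\qquad \langle\bar z,\bar\lambda\rangle\le\frac{3R^2}{T^2},\tag{15}$$

$$-\frac{RD}{T^2}\le f(\bar x)-f^*\le\frac{3R^2+RD}{T^2}.\tag{16}$$

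*The run uses one factorisation, at most $4N$ solves, $O(N)$ products with $A$ and $A'$, and $O\big(N(m+n+\min\{m,N\}^2)\big)$ other operations.*

*Proof:* At the end of any iteration, (2) and Lemma 3 give

$$\sum_k\rho_k\langle z_k,\lambda_k\rangle\ge\tau\langle\bar z,\lambda^*\rangle+\tau\langle z^*,\bar\lambda\rangle\ge-\omega D .$$

By (12), $N_s+N_r\le750\tau+250D/\omega$. At most $2\tau$ iterations are not short, and $\tau<T+1$ throughout. This proves termination and (14).

At termination $\tau\ge T$, so $\omega/\tau\le R/T^2$. Lemma 3 gives the first two bounds in (15). Convexity of the gap and (12) give the third. Substituting (15) into (3) proves (16). The costs follow from Lemma 1 and Proposition 1. □

If $R\ge D$, then $N=O(T)$, so these are $O(1/k^2)$ bounds in the number $k$ of solves. The quantity $D$ is the $\ell_1$ norm of the fixed point $v^*$ of (5). It takes the place of the Euclidean distance in the estimate of [2], and may exceed $\|v^*\|$ by a factor $\sqrt m$.

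The $\ell_1$ norm is, however, exactly what the duality gap controls. Call a triple *$(\Gamma,\gamma)$-centred* if

$$z,\lambda>0,\qquad\langle z,\lambda\rangle\le\Gamma,\qquad z\lambda\ge\frac{\Gamma}{\gamma m}.$$

Necessarily $\gamma\ge1$. Given such a triple and a number $q\ge1$, a *stage* runs the method with

$$c^0=\lambda/z,\qquad\omega=\tfrac12\sqrt{\Gamma/q},\qquad\mu=\omega^2/m,\qquad T=2\sqrt{\gamma mq},$$

and returns

$$(x^+,z^+,\lambda^+)=\frac{\tau(\bar x,\bar z,\bar\lambda)+\sigma(x,z,\lambda)}{\tau+\sigma},\qquad\sigma=\frac T{4q}.$$

**Lemma 4.** *A stage takes at most $2800\sqrt{\gamma mq}$ iterations and restarts, and returns a $(\Gamma/q,7)$-centred triple.*

*Proof:* Put $\theta=\Gamma/(\gamma m)$. The parameters satisfy

$$\Gamma/\sqrt\theta=\omega T,\qquad\sigma\sqrt\theta=\omega,\qquad\sigma\Gamma=\omega^2T .$$

By the choice of $c^0$ and (2),

$$D=\sum_j\frac{\lambda_jz_j^*+z_j\lambda_j^*}{\sqrt{z_j\lambda_j}}\le\frac\Gamma{\sqrt\theta}=\omega T .$$

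Proposition 2 applies with $R=\omega T\ge D$. As $T\ge2$, (14) gives $N\le1400\,T$, which is the stated count.

By convexity of the gap, (15) and $\tau\ge T$,

$$\langle z^+,\lambda^+\rangle\le\frac{3\omega^2\tau+\sigma\Gamma}{\tau+\sigma}\le4\omega^2=\frac\Gamma q .$$

Since $r^0z=\lambda/r^0=\sqrt{z\lambda}\ge\sqrt\theta$, one has $\sigma z\ge\omega/r^0$ and $\sigma\lambda\ge\omega r^0$. Also $\tau\ge4\sigma$. In the notation of Lemma 3, it follows that $z^+\ge\frac45\hat z>0$ and $\lambda^+\ge\frac45\hat\lambda>0$. Hence

$$z^+\lambda^+\ge\frac{16}{25}\mu=\frac4{25}\cdot\frac{\Gamma}{qm}\ge\frac{\Gamma/q}{7m}.\qquad\square$$

Repeating the stage gives the main result.

**Proposition 3.** *Let Assumption 1 hold, and let a $(\Gamma,7)$-centred triple be given. For every $\varepsilon\in(0,1/2]$ and every integer $s\ge1$, running $s$ stages with $q=\varepsilon^{-1/s}$ returns a triple with*

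$$Ax>b,\qquad\lambda>0,\qquad f(x)-f^*\le\langle z,\lambda\rangle\le\varepsilon\Gamma .$$

*This takes $s$ factorisations and $O(s\sqrt m\,\varepsilon^{-1/(2s)})$ solves. For $s=\lceil\log_2(1/\varepsilon)\rceil$, the entire computation consists of*

- *$\lceil\log_2(1/\varepsilon)\rceil$ factorisations,*
- *$O(\sqrt m\log(1/\varepsilon))$ solves and products with $A$ and $A'$,*
- *$O((m+n)\sqrt m\log(1/\varepsilon))$ other operations.*

*All implied constants are absolute.*

*Proof:* By Lemma 4, the triple after $i$ stages is $(\Gamma/q^i,7)$-centred. The accuracy then follows from (3). Each stage uses one factorisation and has $N=O(\sqrt{mq})$, hence $O(\sqrt{mq})$ solves by Proposition 2. For the stated $s$ one has $q\le2$. Then $N^2=O(m)$, and Proposition 2 bounds the other operations in a stage by $O((m+n)\sqrt m)$. □

Any triple with $z,\lambda>0$ is $(\Gamma,\gamma)$-centred for $\Gamma=\langle z,\lambda\rangle$ and some $\gamma$. One preliminary stage with $q=1$ makes it admissible, at the cost of one factorisation and $O(\sqrt{\gamma m})$ solves.

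Proposition 3 also shows that, for fixed $a,\delta>0$, the accuracy $\varepsilon=m^{-a}$ is reached with a *constant* number of factorisations and $O(m^{1/2+\delta})$ solves.

## IV. EXAMPLES

### A. Box-constrained QP

The test problem of [2] minimises $f$ over $l_b\le x\le u_b$. Let $l_b<u_b$ be finite, and allow $P$ to be singular. Here $m=2n$, Assumption 1 holds, and $K(c)$ is $P$ plus a positive diagonal matrix.

As in [19], the centre $x^c$ of the box provides a starting point. Put

$$h=\tfrac12(u_b-l_b),\qquad g=Px^c+p,\qquad G=\|hg\|_1 .$$

If $G=0$, then $x^c$ is optimal. Otherwise take $z=(h,h)$, and assign to the lower and upper bounds the multipliers

$$\max\{g,0\}+\frac G{2nh}\qquad\text{and}\qquad g_-+\frac G{2nh}.$$

Their difference is $g$, so this defines a triple. Its gap is $2G$, and all products $z_j\lambda_j$ are at least $G/m$. It is therefore $(2G,2)$-centred, and Proposition 3 applies.

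Fix an elimination order. Let $\ell_i$ be the number of structural nonzeros in column $i$ of the Cholesky factor of $K(c)$, and let $F=\sum_i\ell_i^2$. A factorisation costs $O(F)$ operations, and a solve costs $O(\sum_i\ell_i)=O(\sqrt{nF})$. A feasible point with $f(x)-f^*\le2\varepsilon G$ is thus found in

$$O\big((F+n\sqrt F)\log(1/\varepsilon)\big)$$

operations, whatever the spectrum of $P$.

When $F\ge n^2$, the whole QP costs no more than $O(\log(1/\varepsilon))$ Cholesky factorisations. For nested dissection on a three-dimensional grid, where $F=O(n^2)$, the bound is $O(n^2\log(1/\varepsilon))$. A short-step interior-point method that refactorises at each iteration has the bound $O(n^{5/2}\log(1/\varepsilon))$.

### B. Sharpness of the rate

Call a method *support-respecting* if it applies $A$, $A'$, $P$ and $K(c^0)^{-1}$ only to vectors supported on positions where $b$, $p$ or the result of an earlier such operation is nonzero, and if its output obeys the same rule. This class contains ADMM started from zero, with any relaxation, extrapolation or averaging. It also contains the method of Section III with $\mu=0$.

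The following is a version of the classical chain argument [20].

**Proposition 4.** *For every $k\ge1$, there is an LP on which any support-respecting method with $c^0=1$ and at most $k$ products with $A'$ violates a constraint by at least $D/(2(k+1)^2)$.*

*Proof:* Take $n=k+1$ and $f=0$. With the constant $x_0=1$, impose the pairs of constraints

$$x_i+x_{i-1}\ge0,\qquad x_i-x_{i-1}\ge0,\qquad i=1,\dots,n.$$

The optimal triple with $x^*=(1,\dots,1)$ and $\lambda^*=0$ has $D=2n$.

The columns of $A$ are orthogonal, so $K(c^0)$ is diagonal. The vector $b$ is supported on the first pair. The matrix $A'$ maps vectors supported on the first $i$ pairs to vectors supported on the first $i$ variables, and $A$ maps the latter to the first $i+1$ pairs. The output therefore has $x_n=0$. The differences $x_i-x_{i-1}$ sum to $-1$, so one of them is at most $-1/n=-D/(2n^2)$. □

Within this class, the feasibility bound in (15) with $R=D$ is optimal up to a constant.

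## V. CONCLUSION

Restarting single constraints gives ADMM an $O(1/k^2)$ rate on convex QPs, measured against the $\ell_1$ norm of a solution, without strong convexity or a penalty bound. From a centred start, refactorising once per halving of the gap yields the interior-point bound $O(\sqrt m\log(1/\varepsilon))$ on the number of solves.

The constants are large and have not been optimised. Rounding errors have not been analysed, and no numerical experiments are reported. It remains open whether the trade-off between factorisations and solves in Proposition 3 is optimal.
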